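# Existence of Global Consistency Remedies for Empirical Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum empirical likelihood estimator can be inconsistent when the population estimating equation has false roots. Liang and Chen (2023) propose to remove them by adding unbiased estimating functions. We ask whether such a remedy always exists. We study analytic regression models with an intercept and at least one other linear coefficient, leaving the covariate and error distributions unspecified. Let $\tau$ be the largest number of algebraically independent differences of regression functions. Unless the model has in effect a single covariate, every remedy has at least $\tau+1$ components. The bound is sharp, and it covers all Borel estimating functions. It is infinite for common exponential, logistic and power models, which therefore have no remedy, however small the parameter space. Conversely, a remedy exists locally in all the remaining cases. We also show that the obstruction causes actual inconsistency, and that it disappears when part of the covariate support is known.

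## 1. Introduction

Suppose the pairs $(x_i,y_i)$, $i=1,\dots,n$, are independent copies of $(X,Y)$, where
$$Y=\mu(X;\theta^*)+\epsilon,\qquad \mathbb E(\epsilon)=0,$$
and the distributions of $X$ and $\epsilon$ are unknown. An unbiased estimating function $g$ with $m$ components gives the profile empirical likelihood (EL) ratio function (Qin and Lawless, 1994; Owen, 2001)
$$W_n(\theta)=\inf\Big\{-\sum_i\log(np_i):\ p_i>0,\ \sum_i p_i=1,\ \sum_i p_i\,g(x_i,y_i;\theta)=0\Big\}.$$
A global minimizer $\hat\theta_n$ of $W_n$ is a maximum EL estimator (MELE). Consistency theorems for $\hat\theta_n$ require that $\mathbb E\{g(X,Y;\theta)\}=0$ have no root other than $\theta^*$. See Newey and Smith (2004), and condition C1 of Liang and Chen (2023).

The least squares estimating function often violates this condition. Liang and Chen (2023) observe this for $\mu=\theta+\theta^2x$. Their *global consistency remedy* enlarges $g$ until the false roots are gone, and in this example one extra component suffices. In general, the user must search for the extra components.

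Domínguez and Lobato (2004) show that particular choices of $g$, even optimal ones, lose identification under particular covariate distributions. They turn to a continuum of moments instead. Bravo, Escanciano and Otsu (2011) test whether a given finite choice identifies the parameter. The failure of one choice, however, does not exclude a better one. This raises two questions that, to our knowledge, have not been studied. Which models have a remedy at all? How large must it be?

The answers depend on a transcendence degree. Section 2 bounds the size of every remedy from below by this degree. Section 3 derives the inconsistency of the MELE. Section 4 proves a converse, which completes a necessary and sufficient condition for the local existence of a remedy. Section 5 gives examples. For instance, three estimating functions suffice for $\beta e^{\gamma_1x_1+\gamma_2x_2}$, but no finite number suffices for $\alpha+\beta e^{\gamma_1x_1+\gamma_2x_2}$.

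The proof touches two other subjects. First, a remedy must represent the signs of differences of regression functions by linear forms, which is a problem of sign-rank (Forster, 2002; Alon, Moran and Yehudayoff, 2015). Bun and Juvekar (2026) obtain strong sign-rank bounds by smoothing measurable representations through averaging. Their bounds grow with the dimension, while ours can be infinite with two covariates. Second, such a representation sends lines into hyperplanes. Timorin (2011) proves that a sufficiently smooth, non-degenerate map of this kind has a rational dual, and we adapt his argument. To reach it from a Borel map, we use Baire category and the Radon transform, in the tradition of regularity theory for functional equations (Járai, 2005).

## 2. The size of a remedy

We call the distribution of $X$ the *design*. All boxes have non-empty interiors. We work under the following conditions.

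- **(A1)** The sets $\mathcal X\subset\mathbb R^p$ and $\Theta\subset\mathbb R^q$ are compact boxes, and $\mu$ is real analytic near $\mathcal X\times\Theta$. Distinct values of $\theta$ give distinct functions $\mu(\cdot;\theta)$.
- **(A2)** The design is any distribution on $\mathcal X$ whose support has an interior point. The error is independent of $X$ and has any distribution with mean zero and finite variance.
- **(A3)** The parameter is $\theta=(\alpha,\beta,\gamma)$ with scalar $\alpha$ and $\beta$, and
$$\mu(x;\theta)=\alpha+\beta z(x;\gamma)+\psi(x;\gamma).$$

Under A1 and A2 the parameter is identified, and the global least squares estimator is consistent (Jennrich, 1969).

Let $g(x,y;\theta)\in\mathbb R^m$ be Borel in $(x,y)$. It is *unbiased* if $\mathbb E\{g(X,Y;\theta^*)\}=0$ for every $\theta^*$, design and error distribution. It is a *remedy of size $m$* if, in addition, $\theta^*$ is always the only root.

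A *difference* is a function $d=\mu(\cdot;\theta^*)-\mu(\cdot;\theta)$. The model is *univariate* if the gradients in $x$ of any two differences are linearly dependent everywhere. Define
$$\tau=\sup\{N:\ \text{some $N$ differences are algebraically independent over }\mathbb R\}.$$
This is the transcendence degree of the field that the differences generate.

A set is *residual* if its complement is a countable union of nowhere dense sets. Functions $f_1,\dots,f_N$ are algebraically independent exactly when, for each $D$, their monomials of degree at most $D$ have a non-zero Gram determinant in $L^2(\mathcal X)$. If the $f_j$ depend analytically on a parameter in a box, so do these determinants. Hence

$$\text{independence at one parameter value implies independence on a residual set of values.}\tag{1}$$

By (1) and the identity theorem, shrinking $\mathcal X$ and $\Theta$ changes neither $\tau$ nor whether the model is univariate.

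Four lemmas precede the main theorem. The first two use standard arguments.

**Lemma 2.1.** *Every unbiased $g$ has the form $g(x,y;\theta)=h(x;\theta)\{y-\mu(x;\theta)\}$, with $h$ Borel in $x$.*

*Proof.* Fix $x$ and $\theta$, and put $\phi(e)=g(x,\mu(x;\theta)+e;\theta)$. Mixing a design with the point mass at $x$ shows that $\mathbb E\phi(\epsilon)=0$ for every error distribution. Thus $\phi(0)=0$. Errors supported on two points $e'<0<e$ give $\phi(e)/e=\phi(e')/e'$. Hence $\phi(e)=e\phi(1)$. ∎

We call $h$ the *instrument*. The population equation now reads
$$\mathbb E\{h(X;\theta)\,d(X)\}=0,\qquad d=\mu(\cdot;\theta^*)-\mu(\cdot;\theta).\tag{2}$$

**Lemma 2.2.** *Assume A1 and A2, and let $h$ be continuous on $\mathcal X\times\Theta$.*

*(a) Suppose that for each pair $\theta\ne\theta^*$ there is a vector $v$ such that $d(x)\,v^\top h(x;\theta)$ is non-negative on $\mathcal X$ and positive on a dense subset. Then $g$ is a remedy.*

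*(b) Whenever $\theta^*$ is the only root of (2), $\hat\theta_n\to\theta^*$ in probability.*

*Proof.* A dense open set has positive probability under every design, which gives (a).

For (b), write $g_i=g(x_i,y_i;\theta)$, with average $\bar g_n(\theta)$. Then $\sup_\theta\|g_i\|\le M_i=C(1+|\epsilon_i|)$ and $\max_iM_i=o(n^{1/2})$ almost surely. Fix $\delta>0$. By the uniform law of large numbers, $\|\bar g_n\|$ is eventually bounded away from zero on $\|\theta-\theta^*\|\ge\delta$. On this set take $\lambda=n^{-1/2}\bar g_n/\|\bar g_n\|$. Weak duality and the inequality $\log(1+u)\ge u-u^2$ for $|u|\le1/2$ give
$$W_n(\theta)\ge\sum_i\log(1+\lambda^\top g_i)\ge n^{1/2}\|\bar g_n(\theta)\|-n^{-1}\sum_iM_i^2\to\infty$$
uniformly. On the other hand, $W_n(\theta^*)=O_p(1)$ by the chi-square limit of EL (Owen, 2001). ∎

The sign condition in (a) is also necessary on a suitable set.

**Lemma 2.3.** *Let $h:\mathcal X\to\mathbb R^m$ be Borel. There are an open box $O\subset\mathcal X$, a residual subset $\Gamma$ of $O$ and a subspace $L\subset\mathbb R^m$ with the following properties.*

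*(a) The restriction $h|_\Gamma$ is continuous with values in $L$. For each non-zero $v\in L$, the set $\{x\in\Gamma:v^\top h(x)=0\}$ is nowhere dense.*

*(b) For each difference $d$, either some design gives $\mathbb E\{h(X)d(X)\}=0$, or some non-zero $v\in L$ satisfies $d\,v^\top h\ge0$ on $\Gamma$.*

*If $h$ is continuous, the design in (b) can have a continuous positive density on $O$. If $h$ is analytic near $\mathcal X$, it can have an analytic positive density on all of $\mathcal X$.*

*Proof.* A Borel map has a continuous restriction to some residual set $\Gamma$ (Kechris, 1995, Theorem 8.38). Among the open boxes $O$ with $h(O\cap\Gamma)$ bounded, choose one that minimizes the dimension of $L=\operatorname{span}h(O\cap\Gamma)$. Replace $\Gamma$ by $O\cap\Gamma$. Every smaller box gives the same span, so (a) follows by continuity.

Let $\nu$ be a probability measure with positive masses on a countable dense subset of $\Gamma$. Suppose the second alternative in (b) fails. Then $\nu(d\,v^\top h<0)>0$ for each non-zero $v\in L$. The convex function
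$$\lambda\mapsto\int\exp(-d\,\lambda^\top h)\,d\nu,\qquad\lambda\in L,$$
tends to infinity along every ray, so it has a minimizer. Its gradient vanishes there. Thus the design proportional to $\exp(-d\,\lambda^\top h)\,\nu$ gives $\mathbb E(hd)=0$.

For continuous $h$, take $\Gamma=O$ and $\nu$ uniform. For analytic $h$, we may also take $O$ to be the interior of $\mathcal X$. ∎

The next lemma carries most of the difficulty, and the appendix proves it. For a point $u=(\xi,\eta)$ and a line $t=(a,b)$, write $u\sim t$ when $\eta=a+b\xi$.

**Lemma 2.4.** *Let $O\subset\mathbb R^p$ be open and $\pi:O\to\mathbb R^2$ a smooth submersion. Let $\Gamma$ be residual in $O$ and $h:\Gamma\to\mathbb R^s$ continuous. Suppose that*

*(i) for each $v\neq0$, the set $\{x\in\Gamma:v^\top h(x)=0\}$ is nowhere dense;*

*(ii) there is an open set $T_0$ of lines, one of which meets $\pi(O)$, such that for each $t\in T_0$ the vectors $\{h(x):x\in\Gamma,\ \pi(x)\sim t\}$ do not span $\mathbb R^s$.*

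*Then there are a non-empty open set $O'\subset O$ and a countable field $\mathbb K\subset\mathbb R$ such that, for $x$ in a residual subset of $O'$, both coordinates of $\pi(x)$ are algebraic over*
$$\mathbb K\big(h_2(x)/h_1(x),\dots,h_s(x)/h_1(x)\big).\tag{3}$$

We can now prove the lower bound.

**Theorem 2.5.** *Assume A1–A3, and suppose the model is not univariate. Then every remedy has size $m\ge\tau+1$. In particular, no remedy exists when $\tau=\infty$.*

*More precisely, let $g$ be unbiased with $m\le\tau$. For every $\theta_0$ in a dense open subset of $\Theta$, there are values $\theta^*\ne\theta_0$ arbitrarily close to $\theta_0$, each with a design under which $\theta_0$ is a root. The design can be taken as in Lemma 2.3, applied to $h(\cdot;\theta_0)$.*

*Proof.* We first choose $\theta_0$. With gradients taken in $x$, let
$$\omega(x;\gamma,\theta_0)=\nabla z(x;\gamma)\wedge\nabla\{\psi(x;\gamma)-\mu(x;\theta_0)\}.$$
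Suppose $\omega\equiv0$. Subtracting its values at two choices of $\theta_0$ shows that the gradient of every difference is parallel to $\nabla z(\cdot;\gamma)$. By A1, the latter is non-zero on a dense set. The model would then be univariate. Hence $\omega(\cdot;\cdot,\theta_0)\not\equiv0$ for all $\theta_0$ in a dense open subset of the interior of $\Theta$.

Fix such a $\theta_0=(\alpha_0,\beta_0,\gamma_0)$. Put $z_\gamma=z(\cdot;\gamma)$ and $c_\gamma=\mu(\cdot;\alpha_0,\beta_0,\gamma)-\mu(\cdot;\theta_0)$. Then $\nabla z_\gamma\wedge\nabla c_\gamma=\omega$ and
$$\mu(\cdot;\alpha_0-a,\beta_0-b,\gamma)-\mu(\cdot;\theta_0)=c_\gamma-a-bz_\gamma.\tag{4}$$
Take $\delta>0$ so small that the cube with centre $\theta_0$ and half-width $\delta$ lies in $\Theta$. Suppose that no design makes $\theta_0$ a root for any $\theta^*\neq\theta_0$ in this cube. It suffices to show that every positive integer $N\le\tau$ satisfies $N\le m-1$.

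By (4), the functions $z_\gamma$ and $c_\gamma$ generate the same field as the differences. So there are $\gamma_1,\dots,\gamma_N$ and algebraically independent functions $f_j\in\{z_{\gamma_j},c_{\gamma_j}\}$. By (1) and Baire's theorem, we may arrange that
$$\|\gamma_j-\gamma_0\|<\delta,\qquad\sup_{\mathcal X}|c_{\gamma_j}|<\delta,\qquad\omega(\cdot;\gamma_j,\theta_0)\not\equiv0 .$$
Each map $\pi_j=(z_{\gamma_j},c_{\gamma_j})$ is then a submersion on a dense open set.

Apply Lemma 2.3 to $h=h(\cdot;\theta_0)$, and identify $L$ isometrically with $\mathbb R^s$, where $s\le m$. Let $(a,b)\in T_0=(-\delta,\delta)^2$, and let $d$ be the difference (4) with $\gamma=\gamma_j$. Our supposition yields $v\ne0$ with $d\,v^\top h\ge0$ on $\Gamma$.

Consider $x\in\Gamma$ at which $\pi_j$ is a submersion and $\pi_j(x)\sim(a,b)$. Then $d$ takes both signs on $\Gamma$ arbitrarily near $x$, so $v^\top h(x)=0$ by continuity. Moreover, the horizontal line through any value of $\pi_j$ belongs to $T_0$. Therefore Lemma 2.4 applies on every non-empty open subset of $O$ on which $\pi_j$ is a submersion.

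Applying it for $j=1,\dots,N$ in turn gives non-empty open sets $O\supset O_1\supset\dots\supset O_N$ and a common countable field $\mathbb K$. For $x$ in a residual subset of $O_N$, the numbers $f_1(x),\dots,f_N(x)$ are all algebraic over the field (3). That field has transcendence degree at most $s-1$ over $\mathbb K$.

On the other hand, there are only countably many non-zero polynomials $R$ over $\mathbb K$, and each $R(f_1,\dots,f_N)$ has a nowhere dense zero set. So the same numbers are algebraically independent over $\mathbb K$ for a residual set of $x$. A point in both residual sets gives $N\le s-1\le m-1$. ∎

## 3. The MELE and the test for global maximum

A false root removes a hypothesis of the consistency theorems. For the instruments usually tried in practice, the conclusion fails as well, even with normal errors and a smooth design.

**Theorem 3.1.** *Assume the conditions of Theorem 2.5. Let $h$ be analytic near $\mathcal X\times\Theta$, with $q<m\le\tau$. Suppose its components are linearly independent functions of $x$ for each $\theta$, and the first $q$ of them form $\partial\mu/\partial\theta$. Then there are an interior $\theta^*$, an analytic positive design density on $\mathcal X$, and $\delta>0$ such that, with $N(0,1)$ errors,*
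$$\liminf_{n\to\infty}P(\|\hat\theta_n-\theta^*\|>\delta)>0 .$$

*Proof.* Take $\theta_0$, $\theta^*$ and the design from Theorem 2.5. The vectors
$$g_*=h(X;\theta^*)\,\epsilon,\qquad g_0=h(X;\theta_0)\{\epsilon+d(X)\}$$
have mean zero. Suppose $v^\top g_*+w^\top g_0=0$ almost surely. Conditioning on $X$ gives $d(X)\,w^\top h(X;\theta_0)=0$, so $w=0$, and then $v=0$. Their joint covariance matrix is therefore non-singular.

The Jacobian of (2) at $\theta^*$ has rank $q$, because its top block is the negative of the Gram matrix of $\partial\mu/\partial\theta$. Hence $\theta^*$ is the only root in some closed ball of radius $\delta$ around it, contained in $\Theta$. On this ball $g$ is smooth in $\theta$, and it and its derivatives have envelopes with all moments.

Let $Z_{*n}$ and $Z_{0n}$ be $n^{1/2}\bar g_n(\theta^*)$ and $n^{1/2}\bar g_n(\theta_0)$, each standardized to have identity covariance. The standard EL expansions (Qin and Lawless, 1994; Owen, 2001; Newey and Smith, 2004, Theorems 3.1–3.2 and their proofs) give
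$$2\inf_{\|\theta-\theta^*\|\le\delta}W_n(\theta)=\|\Pi Z_{*n}\|^2+o_p(1),\qquad 2W_n(\theta_0)=\|Z_{0n}\|^2+o_p(1),$$
where $\Pi$ is an orthogonal projection of rank $m-q\geq 1$.

The pair $(Z_{*n},Z_{0n})$ has a non-degenerate normal limit. This limit gives positive probability to the non-empty open set $\{\|Z_0\|<\|\Pi Z_*\|\}$. So, with probability bounded away from zero, $\theta_0$ has higher EL than every point of the ball. ∎

The global maximum test of Liang and Chen (2023) compares $2W_n$ with a fixed chi-square quantile. Here $2W_n(\theta_0)\to\chi^2_m$ in distribution. The false value therefore stays below that threshold with positive limiting probability.

## 4. Recipes for a remedy

We now show that Theorem 2.5 is the only local obstruction. We need a known compactness property of analytic families, based on the Bautin ideal (Françoise and Yomdin, 1997).

**Lemma 4.1.** *Let $d(x;\vartheta)$ be analytic near $(x_0,\vartheta_0)$. Let $\vartheta_k\to\vartheta_0$ with $d(\cdot;\vartheta_k)\not\equiv0$. Then suitable multiples of a subsequence of $d(\cdot;\vartheta_k)$ converge uniformly, on a complex neighbourhood of $x_0$, to a non-zero analytic function.*

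*Proof.* The Taylor coefficients of $d$ in $x$ at $x_0$ generate an ideal of analytic germs at $\vartheta_0$. Finitely many of them, say $a_1,\dots,a_l$, generate it. By Krull's intersection theorem, $d=\sum_ja_j(\vartheta)e_j(x;\vartheta)$ with analytic germs $e_j$. The functions $d(\cdot;\vartheta_k)/\max_j|a_j(\vartheta_k)|$ are thus uniformly bounded on a complex neighbourhood of $x_0$. One of $l$ fixed Taylor coefficients of each has modulus one. Montel's theorem completes the proof. ∎

### 4.1. Local existence

**Theorem 4.2.** *Assume A1–A3. The model has a remedy on some sub-boxes of $\mathcal X$ and $\Theta$ if and only if it is univariate or $\tau<\infty$. In that case the instrument can be chosen analytic, and the MELE of the restricted model is consistent.*

*Proof.* Necessity is Theorem 2.5 applied to the sub-boxes. For sufficiency we verify the sign condition of Lemma 2.2.

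Suppose $\tau<\infty$. Take algebraically independent differences $f=(f_1,\dots,f_\tau)$, fix $\theta_0$, and put $d_\theta=\mu(\cdot;\theta)-\mu(\cdot;\theta_0)$. Let $\Theta_{D,e}$ be the set of $\theta$ at which the functions
$$f^\kappa d_\theta^{\,i},\qquad|\kappa|\le D,\quad0\le i\le e,\tag{5}$$
are linearly dependent, where $\kappa$ is a multi-index. These sets cover $\Theta$, and each is the zero set of an analytic Gram determinant. By Baire's theorem, one of them equals $\Theta$. Keep its $D$ and take $e$ minimal. Then $e\ge1$ and $\Theta_{D,e-1}$ is nowhere dense.

On some open set disjoint from $\Theta_{D,e-1}$, the Gram matrix of (5) has constant rank and a nowhere vanishing analytic null vector. This vector defines polynomials $R_\theta(f,w)$, of degree exactly $e$ in $w$, with $R_\theta(f,d_\theta)\equiv0$.

Fix $\theta_1$ in this open set. Since $\theta_1\notin\Theta_{D,e-1}$, the function $\partial_wR_{\theta_1}(f,d_{\theta_1})$ is non-zero at some interior point $x_1$. We may assume it is positive there. For $x$ in a small box around $x_1$ and $\theta,\theta^*$ in a small box around $\theta_1$, the mean value theorem shows that
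$$-R_{\theta^*}(f,d_\theta)=R_{\theta^*}(f,d_{\theta^*})-R_{\theta^*}(f,d_\theta)$$
has the sign of $d_{\theta^*}-d_\theta=d$. The left side is a linear combination of the functions (5), so they form the required instrument.

Suppose next that the model is univariate. Take a non-constant difference $f$ and use it as the first of a system of local analytic coordinates. On a small box, every difference equals $\tilde d(f(x);\theta^*,\theta)$. Here $\tilde d$ is analytic near $J\times\Theta^2$ for a compact interval $J$.

For $\theta\neq\theta^*$, the number of zeros of $\tilde d$ in $J$ is bounded by some $N$. Otherwise there would be differences with $k$ zeros in an interval of length $1/k$, for every $k$. A subsequence would contradict Lemma 4.1 and Hurwitz's theorem. Some polynomial of degree at most $N$ therefore has the signs of $\tilde d$ apart from finitely many points. Hence $h=(1,f,\dots,f^N)^\top$ works. ∎

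### 4.2. Partly known support

Information about the design removes the obstruction for every analytic model, without shrinking $\Theta$.

**Theorem 4.3.** *Assume A1 and A2, but admit only designs whose support contains a given box $\mathcal X_0\subset\mathcal X$. Then there is a remedy with a smooth instrument that does not depend on $\theta$. Its MELE is consistent.*

*Proof.* Divide $\mathcal X_0$ into $k^p$ congruent open cells. We claim that, for some $k$, every non-zero difference is free of zeros in at least one cell. Otherwise, for each $k$ some non-zero difference has a zero in every cell. Apply Lemma 4.1 at the centre of $\mathcal X_0$, along a subsequence with convergent parameters. The limit vanishes on a real open set, a contradiction.

For this $k$, let $h_j\ge0$ be smooth and positive exactly on cell $j$. If $d$ has no zero in that cell, then $\mathbb E\{h_j(X)d(X)\}\neq0$. Consistency follows from Lemma 2.2(b). ∎

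When $\tau=\infty$ and the model is not univariate, these instruments cannot be replaced by analytic ones. For analytic instruments, the design in Theorem 2.5 already has full support.

## 5. Examples

In each example all parameters and covariates range over compact intervals of positive numbers.

**Geometric lags.** Let $\mu=\alpha+\beta\sum_{j=1}^p\gamma^{j-1}x_j$ with $p\ge2$. The differences span the affine functions, so $\tau=p$. Although there are only three parameters, every remedy has at least $p+1$ components. By Lemma 2.2, the instrument $(1,x_1,\dots,x_p)^\top$ attains this size. Thus Theorem 2.5 is sharp. The device of Liang and Chen (2023), which uses all equations of a surrounding linear model, gives a smallest remedy here.

**Dose response.** Consider the Emax model with a baseline covariate,
$$\mu=\alpha+\beta x_2+\frac{Vx_1}{K+x_1}.$$
With $w=1/(K+x_1)$, the least squares instruments span $1,x_2,w,w^2$. Multiplying $d$ by the positive function $(K^*+x_1)w$ gives a linear combination of these four functions and $x_2w$. The single extra instrument $x_2w$ therefore gives a remedy on the whole parameter box.

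The sigmoid Emax model replaces $x_1$ by $x_1^H$, with $H$ unknown. Varying $V$ shows that the field of differences contains $x_1^H$ for every $H$ in an interval. Powers with rationally independent exponents are algebraically independent, so $\tau=\infty$ and there is no remedy. The same holds for the power model $\alpha+\beta x_2+\gamma_1x_1^{\gamma_2}$.

**Single-index models.** Let $\mu=\alpha+\beta\phi(\gamma^\top x)$ with $p\ge2$, where $\phi$ is the exponential or the logistic function. The model is not univariate, and its field of differences contains every $e^{\gamma^\top x}$. It has no remedy. Neither does any model containing it, such as a sigmoid network with an output bias. Without the intercept, $\beta e^{\gamma^\top x}$ has the remedy $h=(1,x^\top)^\top$, because each difference has the sign of an affine function.

## 6. Conclusion and discussions

For the models in A1–A3, a global consistency remedy exists locally exactly when the model is univariate or has finite transcendence degree. Otherwise every finite set of unbiased estimating functions has a false root under some design, although least squares remains consistent. The statement concerns identification, so it also limits the generalized method of moments. It does not restrict instruments that are chosen from the data or whose number grows with $n$.

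Two limits of the results should be noted. First, the converse in Theorem 4.2 is local, and we do not claim that finite $\tau$ gives a remedy on every prescribed box. Second, the unfavourable design has a density when the instrument is continuous, but it is discrete when the instrument is merely Borel. We have not determined whether discontinuous instruments can evade the bound when only absolutely continuous designs are admitted.

## Appendix. Proof of Lemma 2.4

The relation $u\sim t$ also reads $a=\eta-\xi b$. The lines through a point thus form a line in the $t$-plane, and statements about points and lines have duals. Open sets $U$ of points and $T$ of lines are *linked* if $u\sim t$ for some $u\in U$ and $t\in T$. We topologize subspaces of $\mathbb R^s$ through their orthogonal projections.

The Kuratowski–Ulam theorem says that a residual subset of a product of Polish spaces has residual sections over a residual set (Kechris, 1995, Theorem 8.41). Given a submersion $\pi$ and a residual set $\Gamma$, call a line $t$ *good* if $\Gamma$ meets $\{x:\pi(x)\sim t\}$ in a dense subset. In local coordinates the theorem shows that good lines are residual. When $\pi$ is the identity, they are also residual among the lines through any one point.

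We use the following consequence and its dual.

**(C)** *Let $V$ be a continuous subspace-valued map on $\Gamma$, and let $S(t)$ be the sum of the $V(x)$ with $x\in\Gamma$ and $\pi(x)\sim t$. Every non-empty open set of lines contains a non-empty open set on whose good lines $S$ is continuous and of constant dimension.*

Indeed, a basis of $S(t)$ chosen from the spaces $V(x)$ can be approximated by vectors in $S(t')$, for all good $t'$ near $t$. It suffices to take a neighbourhood of a good line that maximizes $\dim S$ among the good lines of the given set.

**Step 1: a maximal system.** A *system* consists of linked open sets $U\subset\pi(O)$ and $T$, residual subsets $U^*\subset U$ and $T^*\subset T$, and continuous subspace-valued maps $A$ on $U^*$ and $B$ on $T^*$. We require that:

- $A$ and $B$ have constant dimensions, with $\dim B\ge1$;
- $A(u)\perp B(t)$ whenever $u\sim t$;
- $h(x)\in A(\pi(x))$ for a residual set of $x\in\pi^{-1}(U)$.

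A system exists. Apply (C) to $V(x)=\mathbb Rh(x)$ on the residual set where $h\ne0$, using the lines of $T_0$ that meet $\pi(O)$. Put $B=S^\perp$, which is non-zero by (ii). Then apply the dual of (C) to $B$, using the points of $\pi(O)$ on lines of the resulting set $T$. Let $A(u)$ be the orthogonal complement of $\sum_{t\sim u}B(t)$.

Choose a system that maximizes $\dim A+\dim B$. Its restrictions to linked open subsets are also maximal. It has the following saturation property, together with the dual property.

**(S)** *If $U'\subset U$ and $T'\subset T$ are linked, then some $t\in T'\cap T^*$ meeting $U'$ satisfies*
$$\sum_{u\in U'\cap U^*,\ u\sim t}A(u)=B(t)^\perp .$$

To see this, apply (C) to the left side, among the lines of $T'$ that meet $U'$. Its orthogonal complement contains $B$ and forms a system with the restriction of $A$. Maximality forces equality. The dual argument enlarges $A$, which preserves the requirement on $h$.

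**Step 2: continuity.** For $u\in U$, let $\bar A(u)$ be the set of limits of $A(u_k)$ along sequences $u_k\to u$ in $U^*$. Define $\bar B(t)$ likewise. These sets are non-empty by compactness. We claim:

**(L)** *If $u\sim t$ and one of $\bar A(u)$, $\bar B(t)$ has a single member, that member is orthogonal to every member of the other.*

Suppose $\bar B(t)$ is a singleton and $A(u_k)\to A'$. Perturb $u_k$ within $U^*$ so that $T^*$ is dense among the lines of $T$ through $u_k$. Choose $t_k\in T^*$ with $u_k\sim t_k$ and $t_k\to t$. Passing to the limit in $A(u_k)\perp B(t_k)$ proves the claim. The other case is dual.

By (S), there are $t_0\in T^*$ and finitely many $u_i\in U^*$ on $t_0$ with $\sum_iA(u_i)=B(t_0)^\perp$. Choose neighbourhoods $U_i\subset U$ of the $u_i$ such that
$$\dim\sum_iA(u_i')\ge s-\dim B\qquad\text{for all choices }u_i'\in U_i\cap U^*.$$
Let $T'$ be the open set of lines in $T$ that meet every $U_i$. If $t\in T'$ is good for $U^*$, it contains such points $u_i'$. By (L), each member of $\bar B(t)$ equals $\{\sum_iA(u_i')\}^\perp$. So $\bar B(t)$ is a singleton.

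The dual of (S) gives a point $u_0$ and finitely many $t_j\in T'\cap T^*$ through it with $\sum_jB(t_j)=A(u_0)^\perp$. Choose neighbourhoods $T_j\subset T'$ of the $t_j$ so small that any members of $\bar B(t_j')$, with $t_j'\in T_j$, together span at least $s-\dim A$ dimensions.

Let $U'$ be the open set of points of $U$ that lie on a line from each $T_j$. Through *every* $u\in U'$ there is a good line in each $T_j$. By (L), $\bar A(u)$ is a singleton. Hence $A$ extends continuously to $U'$.

Repeat the argument for $\bar B$ with $U^*=U=U'$. All lines are now good, so $B$ extends continuously to an open set linked to $U'$. Orthogonality persists by (L). We may thus assume $U^*=U$ and $T^*=T$. Let $P(u)$ and $Q(t)$ be the projections onto $A(u)$ and $B(t)$.

**Step 3: smoothness.** We use two facts about Sobolev spaces of order $\sigma\ge0$.

- The Radon transform $F\mapsto\int F(\xi,a+b\xi)\,d\xi$ maps compactly supported functions in $H^\sigma(\mathbb R^2)$ into $H^{\sigma+1/2}_{\rm loc}(\mathbb R^2)$ (Natterer, 1986, Section II.5).
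- A smooth function of a continuous $H^\sigma_{\rm loc}$ map is again in $H^\sigma_{\rm loc}$ (Tao, 2006, Lemma A.9).

Suppose $P\in H^\sigma_{\rm loc}(U)$, as holds for $\sigma=0$. Take $t_0$ and spanning points $u_i$ from (S). Let $\chi\ge0$ be smooth, compactly supported in $U$ and positive at every $u_i$. Put
$$G(a,b)=\int(\chi P)(\xi,a+b\xi)\,d\xi .$$
This matrix is continuous, positive semi-definite and in $H^{\sigma+1/2}_{\rm loc}$. Its kernel contains $B(t)$ for $t\in T$. The two are equal at $t_0$, and hence near $t_0$. There,
$$Q(t)=\frac1{2\pi i}\oint\{\zeta I-G(t)\}^{-1}d\zeta$$
over a fixed small circle around zero. So $Q\in H^{\sigma+1/2}_{\rm loc}$ on a neighbourhood of $t_0$, and this neighbourhood is linked to $U$.

Restrict the system to that neighbourhood and apply the dual argument. Each round gains half a derivative. After finitely many rounds, Sobolev embedding gives a maximal system with $Q\in C^s$.

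**Step 4: rationality.** This step follows the method of Timorin (2011, Propositions 2.1 and 2.2). Parametrize incident pairs $(u,t)$ by $(t,\xi)$. The operator $\mathcal D=\partial_b-\xi\partial_a$ differentiates along the lines through a fixed point $u$. Let $E_j(t,\xi)$ be the span of the columns of $Q,\mathcal DQ,\dots,\mathcal D^jQ$.

Shrink $U$ and $T$ to linked discs such that $\dim E_0,\dots,\dim E_s$ are constant over all incident pairs. Since $\dim E_0\ge1$, we have $E_j=E_{j+1}$ for some $j<s$. For fixed $u$, the space $E_j$ is then closed under differentiation along the segment $\{t\in T:u\sim t\}$. It is therefore constant along that segment, and
$$E_j(t,\xi)=\sum_{t'\in T,\ u\sim t'}B(t')\subset A(u)^\perp.$$
By the dual of (S), equality holds somewhere. The dimensions are constant, so it holds everywhere.

Shrink again so that a fixed selection $M(t,\xi)$ of these columns is a basis of $E_j$. Then
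$$P(u)=I-M(M^\top M)^{-1}M^\top .$$
For fixed $t$, the entries of $M$ are polynomials in $\xi$ of degree less than $s$. Thus each entry $\varphi$ of $P$ is rational along every line of $T$, with a common degree bound $D$.

Two nearby slopes give affine coordinates $(y_1,y_2)$ on a small parallelogram, in which $\varphi$ is rational of degree at most $D$ in each variable separately. For each $y_2$, the vectors
$$\big(y_1^i,\ y_1^i\varphi(y_1,y_2)\big)_{0\le i\le D}$$
span a proper subspace of $\mathbb R^{2D+2}$ as $y_1$ varies. Near a value of $y_2$ that maximizes its dimension, finitely many fixed values of $y_1$ supply a basis. This basis is rational in $y_2$.

Cramer's rule gives a non-zero vector, rational in $y_2$, that is orthogonal to the subspace. Clearing denominators gives $R_1+R_2\varphi=0$ for polynomials $R_1,R_2$ that are not both zero. Then $R_2\neq0$, so $\varphi$ is rational on a smaller open set.

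Treat the entries in turn. We may then take $U$ to be a disc, with rational centre and radius, on which $P$ is rational with non-vanishing denominators. Every point of $U$ lies on a line of $T$. Let $\mathbb K$ be the field generated by the coefficients of $P$, and put $O'=\pi^{-1}(U)$.

**Step 5: conclusion.** By (i) and the definition of a system, a residual set of $x\in O'$ has $h_1(x)\ne0$ and, with $w=h(x)/h_1(x)$,
$$w\in A(\pi(x)),\qquad Q(t)w\neq0\ \text{ for all }t\in T\cap\mathbb Q^2 .\tag{6}$$
Fix such an $x$. The set $Z=\{u\in U:P(u)w=w\}$ contains $\pi(x)$. It is semi-algebraic, with coefficients in the field (3).

Suppose $Z$ is infinite. It then contains a non-constant arc. Take a short sub-arc with distinct endpoints $u_1,u_2$, and a line of $T$ through $u_1$ with slope $b_1$. For all $b$ near $b_1$, with at most one exception, $\eta-b\xi$ takes different values at $u_1$ and $u_2$. It takes every intermediate value on the sub-arc. So all lines in some non-empty open subset of $T$ meet $Z$. Each of them has $Q(t)w=0$, contradicting (6).

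Hence $Z$ is finite. By the Tarski–Seidenberg theorem, the coordinates of the points of a finite semi-algebraic set are algebraic over the field of its coefficients (Bochnak, Coste and Roy, 1998). This applies to $\pi(x)\in Z$. ∎
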